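\documentclass[11pt]{article}
\usepackage[margin=2.4cm]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\usepackage[ruled,vlined,linesnumbered]{algorithm2e}

\newtheorem{proposition}{Proposition}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{problem}{Problem}[section]
\newcommand{\Exp}{\textnormal{\textsc{Exp}}}
\newcommand{\Geo}{\textnormal{\textsc{Geo}}}
\newcommand{\bigO}{\mathcal{O}}
\newcommand{\OPT}{\mathit{OPT}}
\newcommand{\SOL}{\mathit{SOL}}
\newcommand{\alg}[1]{\textit{#1}}
\newcommand{\eps}{\epsilon}

\title{Discovering bursts layer by layer:\\
exact and strongly polynomial optimization of the model parameters}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Bursts in an event sequence are commonly found with Kleinberg's model, in which
the event rate starts from a base rate and moves up and down by a fixed factor,
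the change rate. Tatti proposed to fit these two parameters together with the
bursts. For $n$ delays and $k$ levels, he solved the case of exponential delays
and a known change rate in $\bigO(n^3k^4)$ time, gave $(1+\eps)$-approximation
schemes for all variants, and asked for strongly polynomial schemes.

We solve the first problem exactly in $\bigO(n\log n)$ time, regardless of $k$.
When both parameters are unknown, we give strongly polynomial approximation
schemes, quasi-linear in $n$, for both exponential and geometric delays. This
answers Tatti's question. The results rest on two facts. For a given change
rate, all levels of an optimal solution are threshold sets of one sequence of
numbers, and the search for the base rate can be confined to a single step of
the change rate.
\end{abstract}

\section{Introduction}

Finding the periods in which events arrive unusually fast is a basic task in
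mining temporal data. In the standard model, due to
Kleinberg~\cite{kleinberg}, each delay between two events is assigned a level
$\ell$ and is modelled with the rate $\beta\alpha^{\ell}$. Moving to a higher
level is penalized. If the base rate $\beta$ and the change rate $\alpha$ are
known, a dynamic program finds the best levels in $\bigO(nk)$ time, where $n$ is
the number of delays and $k$ is the highest level allowed.

Tatti~\cite{tatti} showed that the customary choice of $\beta$ can hide bursts,
and proposed to optimize $\beta$, and possibly $\alpha$, together with the
levels. He studied exponential and geometric delays, which gives four problems.
He solved one of them exactly, in $\bigO(n^3k^4)$ time, and approximated all
four by running the dynamic program on a grid of parameters. When $\alpha$ is
optimized, the size of this grid depends on the values of the delays, and he
left the existence of strongly polynomial schemes open. We are not aware of any
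later improvement.

We give new algorithms for all four problems, summarized in
Table~\ref{tab:algos}. Our main result is that the exponential model with known
$\alpha$ can be solved \emph{exactly in $\bigO(n\log n)$ time}. Our second
result is a \emph{strongly polynomial, quasi-linear approximation scheme} for
each of the two problems in which $\alpha$ is optimized. For exponential delays
we also give a simple scheme with a stronger, additive guarantee. It replaces
the factor $\eps^{-2}k^3$ in the earlier bound by $\eps^{-1/2}\log 2k$, at the
price of a factor $\log n$. Finally, we show that all four problems reduce
exactly to polynomially many convex problems. For unknown $\alpha$ this
reduction needs a root-finding routine.

None of our algorithms uses the dynamic program. We cut a level sequence into
horizontal layers, as is done in total variation denoising. After one sorting
step, the optimal levels for every $\beta$ can then be read off from $n$
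numbers. We next show that the optimal score is convex along each progression
$\beta,\alpha\beta,\alpha^2\beta,\ldots$, and that all these progressions reach
their minimum in a common window $[\beta_0,\alpha\beta_0)$. Inside the window
each delay changes its level at most once, which leaves only $n+1$ candidates.

Sections~\ref{sec:prel} and~\ref{sec:problem} give the model and the problems.
Section~\ref{sec:layers} develops the layers, and Section~\ref{sec:exact}
contains the exact algorithms. Sections~\ref{sec:geo} and~\ref{sec:exp} contain
the approximation schemes. Related work and remarks follow in
Sections~\ref{sec:related} and~\ref{sec:conclusions}. All proofs are in the
Appendix.

\begin{table}[t]
\caption{Earlier and new running times. Here $\mu$ and $g$ are the arithmetic
and geometric means of the delays, and $\Delta=\log(\max s_i/\min s_i)$.
``Ratio'' means $\SOL\le(1+\eps)\OPT$, and ``shifted'' means
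$\SOL-n\log g\le(1+\eps)(\OPT-n\log g)$. ``Additive'' means
$\SOL\le\OPT+\eps n$, which implies the shifted guarantee. The bounds marked
with $\dagger$ are quoted as stated in~\cite{tatti}; see the remark in
Section~\ref{sec:geoalpha}.}
\label{tab:algos}
\medskip
\centering\small
\begin{tabular}{@{}llll@{}}
\toprule
Problem & guarantee & Tatti~\cite{tatti} & this paper\\
\midrule
$\Exp(\alpha)$ & exact & $\bigO(n^3k^4)$ & $\bigO(n\log n)$\\
 & shifted & $\bigO(\eps^{-1}nk^2\log\alpha)$ & \\[1mm]
$\Exp$ & shifted & $\bigO(\eps^{-2}nk^3\Delta^2)$
 & $\bigO(nk^2(\eps^{-2}+\log^2n)\log n)$\\
 & additive & & $\bigO((1+\eps^{-1/2}\Delta)\,n\log n\log 2k)$\\[1mm]
$\Geo(\alpha)$ & ratio & $\bigO(\eps^{-1}nk\log\log n)^\dagger$
 & $\bigO(n\log n+\eps^{-1}k\log^2n)$\\
 & ratio & & $\bigO(n\log n+nk\log(\eps^{-1}\log n))$\\[1mm]
$\Geo$ & ratio & $\bigO(\eps^{-2}nk\log\frac{n\mu k}{\eps}\log\log n)^\dagger$
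 & $\bigO(\eps^{-1}(n+\eps^{-1}k\log n)\log n\log\frac{nk}{\eps})$\\
\bottomrule
\end{tabular}
\end{table}

\section{Preliminaries}\label{sec:prel}

The input is a sequence $S=s_1,\ldots,s_n$ of non-negative delays, with
$n\ge2$. For $A\subseteq[n]=\{1,\ldots,n\}$ we write $s(A)=\sum_{i\in A}s_i$,
and we let $W=s([n])=n\mu$.

A \emph{level sequence} $L=\ell_1,\ldots,\ell_n$ consists of integers
$0\le\ell_i\le k$, where $k\ge1$. We set $\ell_0=0$. Each step up costs
$P=\gamma\log n$, where $\gamma>0$ is given, and the number of such steps is
\[
 d(L)=\sum_{i=1}^n\max(\ell_i-\ell_{i-1},0).
\]
The $i$th delay is modelled with the parameter $\lambda=\beta\alpha^{\ell_i}$.
The \emph{exponential model} uses the density $\lambda e^{-\lambda s}$, with
$\alpha\ge1$ and $\beta>0$. The \emph{geometric model}, for integer delays, uses
the probability $(1-\lambda)\lambda^s$, with $0<\alpha\le1$ and $0<\beta<1$. The
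score is the negative log-likelihood plus $Pd(L)$.

We treat both models at once by changing variables:
\[
\begin{array}{lllll}
 \text{exponential:} & a=\log\alpha, & b=\log\beta, & U(\theta)=e^\theta,
   & V(\theta)=-\theta,\\
 \text{geometric:} & a=-\log\alpha, & b=-\log\beta, & U(\theta)=\theta,
   & V(\theta)=-\log(1-e^{-\theta}).
\end{array}
\]
The score becomes
\[
 q(L;a,b)=\sum_{i=1}^n\bigl[s_iU(b+a\ell_i)+V(b+a\ell_i)\bigr]+Pd(L).
\]
Here $a\ge0$. The \emph{domain} of $b$ and $\theta$ is $\mathbb R$ in the
exponential model and $(0,\infty)$ in the geometric model. Both $U$ and $V$ are
convex, $U$ is increasing, and $V$ is decreasing.

\section{Problem definition}\label{sec:problem}

We study the four problems introduced in~\cite{tatti}.

\begin{problem}[$\Exp(\alpha)$ and $\Geo(\alpha)$]
For input $S$, $\gamma$, $k$ and $\alpha$, minimize the score of the exponential
(respectively, geometric) model over $L$ and $\beta$.
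\end{problem}

\begin{problem}[$\Exp$ and $\Geo$]
For input $S$, $\gamma$ and $k$, minimize the score of the exponential
(respectively, geometric) model over $L$, $\alpha$ and $\beta$.
\end{problem}

We write $\OPT$ for the infimum of the score and $\SOL$ for the score that an
algorithm returns. In $\Geo$, the infimum also accounts for the limit
$\alpha=0$ that is allowed in~\cite{tatti}. We assume $W>0$, since otherwise the
problems are trivial or unbounded. As in~\cite{tatti}, we assume in $\Exp$ that
all delays are positive. Throughout, $0<\eps\le1/2$.

The \emph{flat solution} is $L=0$ with its best $\beta$. It is optimal if $a=0$,
so for a given $\alpha$ we may assume $a>0$. Note also that a sequence that does
not use level $0$ is never optimal, because replacing $(L,b)$ by $(L-1,b+a)$
saves $P$.

Running times count arithmetic operations, comparisons, and evaluations of
$\exp$ and $\log$ on real numbers. We also round numbers to integers, but only
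numbers bounded by a polynomial in $n$, $k$ and $1/\eps$. A scheme is
\emph{strongly polynomial} if its running time is bounded by a polynomial in
$n$, $k$ and $1/\eps$ alone.

\section{Decomposing bursts into layers}\label{sec:layers}

Fix $a>0$. The \emph{layers} of $L$ are the sets $A_j=\{i:\ell_i>j\}$, for
$j=0,\ldots,k-1$. Let $r(A)$ be the number of maximal intervals in $A$. Then
$d(L)=\sum_jr(A_j)$. Define
\[
 u(\theta)=U(\theta+a)-U(\theta),\qquad v(\theta)=V(\theta)-V(\theta+a).
\]
Both functions are positive, $u$ is non-decreasing, and $v$ is non-increasing.
Telescoping the term of each delay gives
\begin{equation}\label{eq:layers}
 q(L;a,b)=WU(b)+nV(b)+\sum_{j=0}^{k-1}C(A_j;b+ja),
\end{equation}
where
\[
 C(A;\theta)=u(\theta)s(A)-v(\theta)|A|+Pr(A).
\]

We first need to minimize the cost of a single layer, for all values of the
coefficients. The next proposition is a form of the solution path of the
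one-dimensional fused lasso~\cite{friedman,hoefling}, combined with its
threshold property~\cite{hochbaum,chambolle}. It is not new in substance. We
prove it in Appendix~\ref{app:tree} because our boundary conditions differ.

\begin{proposition}\label{prop:tree}
In $\bigO(n\log n)$ time we can build a binary tree of at most $2n-1$ intervals
of $[n]$, called blocks, in which each inner block is the union of its children.
Each block $B$ has a number $c_B\in\{-1,0,1\}$ and a lifetime $[p_B,p'_B)$.
Leaves are born at $0$, a parent is born when its children die, and the root
never dies. For $p\ge0$, let
\[
 x_i(p)=\frac{s(B)+c_Bp}{|B|},\quad\text{where $B\ni i$ is the block alive at $p$.}
\]
Then $x_i$ is continuous, and it is positive for $p>0$. Moreover, for every $t$
the set $\{i:x_i(p)<t\}$ minimizes $s(A)-t|A|+pr(A)$.
\end{proposition}

The tree lets us solve all layers, for all base rates, together. Write
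\[
 H(\theta)=\min_AC(A;\theta),\qquad Q(b)=\min_Lq(L;a,b).
\]

\begin{proposition}\label{prop:index}
In $\bigO(n\log n)$ time we can compute
$\kappa_1,\ldots,\kappa_n\in[-\infty,\infty]$ with the following properties. The
set $A(\theta)=\{i:\kappa_i>\theta\}$ attains $H(\theta)$ for every $\theta$.
The sequence $L(b)$ given by
\[
 \ell_i(b)=\bigl|\{j\in\{0,\ldots,k-1\}:b+ja<\kappa_i\}\bigr|
\]
attains $Q(b)$ for every $b$, and
\begin{equation}\label{eq:Q}
 Q(b)=WU(b)+nV(b)+\sum_{j=0}^{k-1}H(b+ja).
\end{equation}
In the same time we can build an index that evaluates $H$ in $\bigO(\log n)$
time, and hence $Q$ in $\bigO(k\log n)$ time.
\end{proposition}

The function $Q$ is not convex~\cite{tatti}. However, when we move $b$ by
exactly $a$, all but two of the terms $H$ in Eq.~\ref{eq:Q} cancel. What remains
turns out to be monotone.

\begin{proposition}\label{prop:window}
The function $D(b)=Q(b+a)-Q(b)$ is continuous and non-decreasing, and it has a
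zero $b_0$. For every $b$, the minimum of $Q$ over the points of $b+a\mathbb Z$
in the domain is attained in $[b_0,b_0+a)$. In the exponential model, the index
finds $b_0$ in $\bigO(\log^2n)$ time.
\end{proposition}

The proofs are in Appendices~\ref{app:index} and~\ref{app:window}.

\section{Exact algorithms}\label{sec:exact}

\subsection{Solving $\Exp(\alpha)$}

By Proposition~\ref{prop:window}, it suffices to move $b$ across one window of
length $a$ and to score each sequence $L(b)$ that we meet. For a fixed $L$, put
$F=\sum_is_i\alpha^{\ell_i}$ and $M=\sum_i\ell_i$. The best base rate is
$\beta=n/F$, and its score is
\begin{equation}\label{eq:profile}
 n+n\log(F/n)-aM+Pd(L).
\end{equation}
This leads to Algorithm~\ref{alg:sweep}.

\begin{algorithm}[ht]
compute $\kappa_1,\ldots,\kappa_n$ and $b_0$\;
$L\leftarrow L(b_0)$; compute $F$, $M$, $d(L)$ and the score in
Eq.~\ref{eq:profile}\;
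$t_i\leftarrow\kappa_i-(\ell_i-1)a$ for each $i$ with $\ell_i>0$\;
\ForEach{$i$ with $t_i<b_0+a$, in increasing order of $t_i$}{
 $\ell_i\leftarrow\ell_i-1$; update $F$, $M$, $d(L)$ and the score\;
}
\Return the sequence with the lowest score, and its $\beta=n/F$\;
\caption{$\alg{SweepExp}(S,\alpha,\gamma,k)$}\label{alg:sweep}
\end{algorithm}

\begin{proposition}\label{prop:sweep}
\alg{SweepExp} solves $\Exp(\alpha)$ exactly, in $\bigO(n\log n)$ time and
$\bigO(n)$ space.
\end{proposition}

\subsection{Solving the remaining problems}

For fixed $L$, the score is convex in $(a,b)$. The difficulty in the other three
problems is therefore to find $L$, and we can narrow this down to a short list.

\begin{proposition}\label{prop:geolist}
In $\bigO((n+\log k)\log n)$ time we can find a list of at most $2n+1$ level
sequences that contains an optimal sequence for $\Geo(\alpha)$. Consecutive
sequences differ in one position. If the optimal sequence has $n_j$ delays on
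level $j$, then the optimal $\beta$ is the unique root in $(0,1)$ of
\[
 \sum_{j=0}^k\frac{n_j\beta\alpha^j}{1-\beta\alpha^j}=W.
\]
\end{proposition}

When $\alpha$ is free, the breakpoints solve transcendental equations. For the
next result, and only there, we assume a routine that returns the real zeros of
a sum of at most eight terms of the form $ce^{\lambda a}$ or $cae^{\lambda a}$.

\begin{proposition}\label{prop:joint}
For both $\Exp$ and $\Geo$, we can construct a list $\mathcal L$ of
$\bigO(n^2k^2)$ level sequences such that
$\OPT=\min_{L\in\mathcal L}\inf_{a,b}q(L;a,b)$. The construction takes
polynomial time and $\bigO(n^2k^2)$ calls to the routine.
\end{proposition}

The three proofs are in Appendices~\ref{app:sweep}--\ref{app:joint}.

\section{Approximating discrete burstiness}\label{sec:geo}

\subsection{Approximating $\Geo(\alpha)$}\label{sec:geoalpha}

Let $b_-=\log(1+1/W)$. The optimal $b$ lies in $[b_-,nb_-]$, and rounding it up
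by a factor of at most $1+\eps$ loses at most the same factor~\cite{tatti}. So
we consider the grid
\[
 b_-(1+\eps)^m,\qquad m=0,\ldots,\lceil\log n/\log(1+\eps)\rceil.
\]
There are two ways to use it. \alg{GridGeo} evaluates $Q$ at every grid point
with the index, and returns the best point $b$ with $L(b)$. \alg{ListGeo} goes
through the list of Proposition~\ref{prop:geolist}. For each sequence it finds,
by binary search, the first grid point at which $\partial q/\partial b\ge0$, and
it returns the best pair.

\begin{proposition}\label{prop:geoalpha}
Both algorithms achieve $\SOL\le(1+\eps)\OPT$ for $\Geo(\alpha)$. \alg{GridGeo}
runs in $\bigO(n\log n+\eps^{-1}k\log^2n)$ time, and \alg{ListGeo} runs in
$\bigO(n\log n+nk\log(\eps^{-1}\log n))$ time.
\end{proposition}

\emph{Remark.} The grid in~\cite{tatti} is stated to have
$\bigO(\eps^{-1}\log\log n)$ points. It runs from $\log(1+\frac1{n\mu})$ to
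$\log(1+\frac1\mu)$ with ratio $1+\eps$. For $\mu\ge1$ the quotient of these
endpoints is at least $n\log2$, so the grid has $\Theta(\eps^{-1}\log n)$
points. Thus $\log\log n$ should read $\log n$ in the two marked entries of
Table~\ref{tab:algos}.

\subsection{Approximating $\Geo$}

A geometric grid for $a$ has a size that grows with $\log\mu$. We avoid this by
observing that large delays also force a large score. This allows a much coarser
grid in the middle of the range. Let $\delta=\eps/3$ and $\Lambda=1+\log W$, and
define three sets.
\begin{itemize}
\item $G_1$ is the geometric progression with ratio $1+\delta$ that starts at
 $\delta b_-/k$ and ends with its first term that is at least $nb_-$.
\item $G_2$ consists of the numbers $e^{-t_m}/(k+1)$, where $t_0=0$ and
 $t_{m+1}=t_m+\delta\max(\Lambda/n,t_m)$. It ends with the first $t_m>\Lambda$.
\item $G_3$ is the geometric progression with ratio $1+\delta$ that starts at
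 $1/(k+1)$ and ends with its first term that is at least $\log(1+n/\delta)$.
\end{itemize}
The algorithm \alg{StrongGeo} runs \alg{GridGeo} with accuracy $\delta$ for each
$a\in G_1\cup G_2\cup G_3$, and keeps the best solution.

\begin{proposition}\label{prop:geo}
\alg{StrongGeo} achieves $\SOL\le(1+\eps)\OPT$ for $\Geo$. It runs in
\[
 \bigO\bigl(\eps^{-1}(n+\eps^{-1}k\log n)\log n\log(nk/\eps)\bigr)
\]
time.
\end{proposition}

The proofs are in Appendices~\ref{app:geoalpha} and~\ref{app:geo}.

\section{Approximating continuous burstiness}\label{sec:exp}

It remains to approximate $\Exp$. Let $y_i=-\log s_i$, so that
$\Delta=y_{\max}-y_{\min}$, and let $\phi(x)=e^x-x$. Following~\cite{tatti}, we
measure the error against the shifted score, which we can write as
\begin{equation}\label{eq:shifted}
 R(L;a,b)=q(L;a,b)-n\log g=\sum_{i=1}^n\phi(b+a\ell_i-y_i)+Pd(L).
\end{equation}
Let $E=\OPT-n\log g$. Since $\phi\ge1$, we have $E\ge n$. If $\Delta=0$, the
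flat solution has $R=n$ and is optimal, so we assume $\Delta>0$.

\subsection{An additive scheme}

At an optimum the derivative in $a$ vanishes, so the error made by rounding $a$
is of second order. In addition, an optimal solution with a large $a$ uses few
levels. Algorithm~\ref{alg:step} exploits both facts.

\begin{algorithm}[ht]
$a\leftarrow0$\;
\While{$a\le\Delta$}{
 solve $\Exp(e^a)$ with \alg{SweepExp} (for $a=0$, take the flat solution)\;
 $a\leftarrow a+\sqrt{8\eps}\,\max\bigl(1/k,\;a/(3\Delta)\bigr)$\;
}
\Return the solution with the lowest score\;
\caption{$\alg{StepExp}(S,\gamma,k,\eps)$}\label{alg:step}
\end{algorithm}

\begin{proposition}\label{prop:step}
\alg{StepExp} achieves $\SOL\le\OPT+\eps n$ for $\Exp$. It runs in
$\bigO((1+\eps^{-1/2}\Delta)\,n\log n\log2k)$ time.
\end{proposition}

\subsection{A strongly polynomial scheme}

To remove $\Delta$ from the running time, assume that we know a bound $T\ge E$.
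If $h$ is the highest level of an optimal solution, then $ha$ is within $2T$ of
$\Delta$. For an error of order $\delta T$, this leaves $\bigO(nk/\delta)$
values of $a$. Calling \alg{SweepExp} for each of them would take quadratic
time, so we need two more ideas.

First, nearby values of $a$ can share an index. If $a_0\le a<(1+\delta)a_0$,
then the index built for $a_0$ also serves $a$, provided that we replace $P$ by
the slightly larger penalty $P'=Pa/a_0$. Let $R'$ be the shifted score with this
penalty, and define
\[
 f_a(b)=\min_{m\in\mathbb Z}\min_LR'(L;a,b+ma).
\]
By Proposition~\ref{prop:window}, evaluating $f_a$ takes a single evaluation of
$Q$.

Second, all points at which $f_a$ is small are close to each other modulo $a$,
so we can zoom in on them. Let $\alg{Best}(b,\rho,\tau)$ be a point that
minimizes $f_a$ among the points $b+j\tau$ with $j\in\mathbb Z$ and
$|j|\le\lceil\rho/\tau\rceil$. Algorithm~\ref{alg:refine} puts the two ideas
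together.

\begin{algorithm}[ht]
$\sigma\leftarrow\delta T/n$\;
$G\leftarrow\{(\Delta+m\sigma)/h:\ h\in[k],\ m\in\mathbb Z,\
 |m|\sigma\le3T,\ \Delta+m\sigma\ge\sigma\}$\;
\ForEach{$a_0=(1+\delta)^j\min G$, $j=0,1,\ldots$, with $a_0\le\max G$}{
 build the index for $a_0$\;
 \ForEach{$a\in G$ with $a_0\le a<(1+\delta)a_0$}{
  find $b_0$ for $a$ and $P'=Pa/a_0$\;
  $b\leftarrow y_{\min}$; $\rho\leftarrow2T$\;
  \lWhile{$\rho\ge16T/n$}{$b\leftarrow\alg{Best}(b,\rho,\rho/4)$ and
   $\rho\leftarrow\rho/2$}
  $b\leftarrow\alg{Best}(b,\rho,\sigma)$\;
 }
}
\Return a solution that attains the lowest value $f_a(b)$ found\;
\caption{$\alg{Refine}(T,\delta)$}\label{alg:refine}
\end{algorithm}

The main algorithm, \alg{StrongExp}, supplies the bound $T$ as follows.
\begin{enumerate}
\item Let $T$ be the lowest shifted score among the flat solution and the
 solutions of $\Exp(e^{\Delta/h})$, for $h=1,\ldots,k$.
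\item Run $\alg{Refine}(T,1/20)$. If the result has a shifted score
 $T'\le T/2$, set $T\leftarrow T'$ and repeat this step.
\item Run $\alg{Refine}(T,\eps/20)$, and return the best solution seen in the
 three steps.
\end{enumerate}

\begin{proposition}\label{prop:strong}
\alg{StrongExp} achieves $\SOL-n\log g\le(1+\eps)(\OPT-n\log g)$ for $\Exp$. In
particular, $\SOL\le(1+\eps)\OPT$ if $g\ge1$.
\end{proposition}

\begin{proposition}\label{prop:strongtime}
\alg{StrongExp} runs in $\bigO(nk^2(\eps^{-2}+\log^2n)\log n)$ time.
\end{proposition}

The proofs are in Appendices~\ref{app:step}--\ref{app:strongtime}.

\section{Related work}\label{sec:related}

\textbf{Discovering bursts.} The model is due to Kleinberg~\cite{kleinberg}. The
closest work is that of Tatti~\cite{tatti}. From it we take the four problems,
the shifted score, the formula $\beta=n/F$, and the range and rounding of $b$ in
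the geometric model. Gao et al.~\cite{gao} find bursts with a fused lasso
penalty. Their rates vary freely, so there is no base rate or change rate to
fit.

\textbf{Total variation.} Splitting a total variation problem with convex data
terms into nested binary problems is a well-known technique; see
Hochbaum~\cite{hochbaum}, Darbon and Sigelle~\cite{darbon}, and Chambolle and
Darbon~\cite{chambolle}. Friedman et al.~\cite{friedman} showed that on a chain
the blocks only merge as the penalty grows, and Hoefling~\cite{hoefling}
computed the whole path in $\bigO(n\log n)$ time. Fast solvers for a single
penalty are given by Kolmogorov et al.~\cite{kolmogorov}.
Propositions~\ref{prop:tree} and~\ref{prop:index} adapt these ideas to bursts.
In that literature the labels are given or continuous, whereas we must optimize
the offset and the spacing of the labels. This is where
Proposition~\ref{prop:window}, which is in the spirit of discrete convex
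analysis~\cite{murota}, and the later sections come in.

\textbf{Quantization and segmentation.} Sweeping over the breakpoints of an
assignment is also used to find the optimal scale of a quantizer; see, for
example, Amboage et al.~\cite{amboage}. There is no transition penalty in that
problem. The outer loop of \alg{StrongExp}, which improves a crude estimate to a
constant factor and then makes one accurate run, follows the segmentation
schemes of Guha et al.~\cite{guha} and Tatti~\cite{tattiseg}.

\section{Concluding remarks}\label{sec:conclusions}

We have shown that, for exponential delays, the base rate of Kleinberg's model
can be optimized exactly within the time bound for sorting. The change rate can
be optimized as well, to any fixed accuracy, in quasi-linear time that does not
depend on the values of the delays.

Our results are theoretical, and we have not run experiments. The bounds count
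operations on real numbers. They also carry logarithmic factors in $n$, so when
$k$, $\eps$, $\alpha$ and $\Delta$ are all constants, the approximation schemes
of~\cite{tatti} for exponential delays have the smaller bound. Two questions
remain open. Can $\Exp$ or $\Geo$ be solved exactly in subquadratic time? Can
the factor $k^2$ in Proposition~\ref{prop:strongtime} be made logarithmic, as it
is in Proposition~\ref{prop:step}?

\appendix

\section{Proof of Proposition~\ref{prop:tree}}\label{app:tree}

We begin with a certificate of optimality.

\begin{lemma}\label{lem:cert}
Let $p\ge0$ and $z_1,\ldots,z_{n+1}\in[0,1]$, with $z_1=1$ and $z_{n+1}=0$. Put
$x_i=s_i+p(z_i-z_{i+1})$. Assume, for $2\le i\le n$, that $z_i=1$ whenever
$x_i<x_{i-1}$, and that $z_i=0$ whenever $x_i>x_{i-1}$. Then, for every $t$, the
set $\{i:x_i<t\}$ minimizes $s(A)-t|A|+pr(A)$.
\end{lemma}

\begin{proof}
Let $\chi$ be the indicator of $A$, with $\chi_0=0$. Then
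\[
 r(A)=\sum_{i=1}^n\max(\chi_i-\chi_{i-1},0)
 \ge\sum_{i=1}^nz_i(\chi_i-\chi_{i-1})=\sum_{i\in A}(z_i-z_{i+1}).
\]
Hence $s(A)-t|A|+pr(A)\ge\sum_{i\in A}(x_i-t)\ge\sum_i\min(x_i-t,0)$. For
$A=\{i:x_i<t\}$, the assumption gives $z_i=1$ where $\chi$ increases and $z_i=0$
where it decreases. So for this set all the inequalities are equalities.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:tree}]
The leaves are the maximal runs of equal delays. Set $z_1=1$ and $z_{n+1}=0$. If
a leaf starts at $i>1$, set $z_i=1$ when $s_i<s_{i-1}$, and $z_i=0$ otherwise.
These values stay fixed for as long as $i$ is the start of a block. For a block
$B=\{e,\ldots,e'-1\}$, let $c_B=z_e-z_{e'}$, and let its value be
$x_B(p)=(s(B)+c_Bp)/|B|$.

Increase $p$ from $0$. Whenever two adjacent blocks reach the same value,
replace them by their union. The quantities $s(B)$, $c_B$ and $|B|$ are
additive, so the union has the same value at that moment. Hence each $x_i(p)$ is
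continuous. Adjacent blocks keep their order until they merge, so the condition
of Lemma~\ref{lem:cert} holds at the block borders.

Inside a block there is no order condition, and we only need $z_i\in[0,1]$. For
$e<i<e'$ and $p>0$, the equations $s_j+p(z_j-z_{j+1})=x_B(p)$, $j\in B$, have
the unique solution
\[
 z_i(p)=(1-\lambda)z_e+\lambda z_{e'}
 +\frac1p\Bigl(\sum_{j=e}^{i-1}s_j-\lambda s(B)\Bigr),
 \qquad\lambda=\frac{i-e}{|B|}.
\]
In a leaf the last term vanishes, so $z_i\in[0,1]$; we use the same value at
$p=0$. In a block born at $p_B>0$, uniqueness shows that $z_i(p_B)$ equals its
value before the merge, which is in $[0,1]$ by induction. For $p>p_B$, the
number $z_i(p)$ lies between $z_i(p_B)$ and $(1-\lambda)z_e+\lambda z_{e'}$, so
it stays in $[0,1]$. Lemma~\ref{lem:cert} therefore applies for every $p$.

The numbers $c_B$ of the current blocks sum to $1$, so some block has $c_B=1$.
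Any neighbour $B'$ of this block has a larger value and $c_{B'}\le0$, so a
further merge will occur. Thus the process ends with a single block. There are
fewer than $n$ merges, and each changes at most two merge times of adjacent
pairs. With a heap this takes $\bigO(n\log n)$ time.

Finally, suppose that $p>0$ and $x_i(p)\le0$. For $0<t<p/n$, the minimizer
$\{j:x_j(p)<t\}$ is non-empty, so it costs at least $p-tn>0$. This is
impossible, because the empty set costs $0$.
\end{proof}

\section{Proof of Proposition~\ref{prop:index}}\label{app:index}

\begin{proof}
For $w>0$ define $\psi_i(w)=w\,x_i(P/w)$. Divide $C(A;\theta)$ by $u(\theta)$,
and apply Proposition~\ref{prop:tree} with $t=v(\theta)/u(\theta)$ and
$p=P/u(\theta)$. We see that $H(\theta)$ is attained by the set
\[
 \{i:\psi_i(u(\theta))<v(\theta)\}.
\]
While $P/w$ is in the lifetime of a block $B\ni i$, we have
\begin{equation}\label{eq:psi}
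 \psi_i(w)=\frac{ws(B)+c_BP}{|B|}.
\end{equation}
So $\psi_i$ is continuous and non-decreasing. Consequently
$\psi_i(u(\theta))-v(\theta)$ is continuous and non-decreasing in $\theta$, and
it is negative exactly when $\theta$ is below some $\kappa_i$. This proves the
claim on $A(\theta)$.

By Eq.~\ref{eq:layers}, the right side of Eq.~\ref{eq:Q} is a lower bound for
$q(L;a,b)$. The sets $A(b+ja)$ are nested and are the layers of $L(b)$, so
$L(b)$ attains this bound.

Next we compute $\kappa_i$. In the geometric model $u=a$, and $v$ decreases
strictly from $\infty$ to $0$. Solving $v(\kappa_i)=\psi_i(a)>0$ gives
\begin{equation}\label{eq:kgeo}
 \kappa_i=\log\frac{\tau_i-e^{-a}}{\tau_i-1},\qquad\tau_i=e^{\psi_i(a)}.
\end{equation}
The values $\psi_i(a)$ come from the blocks alive at $P/a$. In the exponential
model $v=a$ and $u(\theta)=e^\theta(e^a-1)$, so
\begin{equation}\label{eq:kexp}
 \kappa_i=\log\frac{w_i}{e^a-1},\qquad w_i=\sup\{w>0:\psi_i(w)<a\},
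\end{equation}
where $\sup\emptyset=0$. Increasing $w$ corresponds to descending the tree, so
we find all $w_i$ in one traversal from the root. If the expression in
Eq.~\ref{eq:psi} reaches $a$ for some $w\le P/p_B$, then
$w_i=\max(0,(a|B|-c_BP)/s(B))$ for all $i\in B$. Here $s(B)>0$: at the root
because $W>0$, and elsewhere because $\psi_i$ was below $a$ when we left the
parent. If the expression does not reach $a$, we continue to the children, or
set $w_i=\infty$ if $B$ is a leaf. Given the tree, both computations take
$\bigO(n)$ time.

For the index, sort the positions by decreasing $\kappa_i$, and store $s(A)$,
$|A|$ and $r(A)$ for each prefix $A$ of this order. Adding a position changes
$r(A)$ by an amount that depends only on its two neighbours, so this takes
$\bigO(n)$ time after sorting. A binary search locates the prefix $A(\theta)$
and gives $H(\theta)$.
\end{proof}

\section{Proof of Proposition~\ref{prop:window}}\label{app:window}

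\begin{proof}
Eq.~\ref{eq:Q} telescopes to
\begin{equation}\label{eq:D}
 D(b)=\bigl[u(b)W-v(b)n-H(b)\bigr]+H(b+ka).
\end{equation}
The function $H$ is a minimum of finitely many continuous, non-decreasing
functions. The bracket equals
\[
 \max_A\bigl[u(b)\,s([n]\setminus A)-v(b)\,(n-|A|)-Pr(A)\bigr],
\]
which is a maximum of such functions. So $D$ is continuous and non-decreasing.

To see that $D$ changes sign, note that $-nv(\theta)\le H(\theta)\le0$. In the
exponential model, as $b\to-\infty$ both $u(b)$ and $u(b+ka)$ tend to $0$. Hence
$H(b+ka)-H(b)\to0$ and $D(b)\to-an$. As $b\to\infty$, we have
$D(b)\ge u(b)W-2an\to\infty$. In the geometric model $A(b)=[n]$ for $b$ near
$0$, and then $D(b)=-P+H(b+ka)<0$. As $b\to\infty$, we have $v(b)\to0$ and
$D(b)\to aW>0$. So $D$ has a zero $b_0$.

If $b<b_0$, then $Q(b+a)\le Q(b)$. If $b\ge b_0+a$, then $Q(b-a)\le Q(b)$. Thus
we can move any $b$ into $[b_0,b_0+a)$, in steps of $a$, without increasing $Q$.

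It remains to locate $b_0$. By Eq.~\ref{eq:D}, one evaluation of $D$ takes
$\bigO(\log n)$ time. Run a binary search for the sign change of $D$ in each of
the two sorted lists $(\kappa_i)$ and $(\kappa_i-ka)$, ignoring entries outside
the domain. In $\bigO(\log^2n)$ time we obtain $b_1<b_2$, each a list entry or
an end of the domain, such that $D(b_1)<0\le D(b_2)$ and no entry lies in
$(b_1,b_2)$. At the ends of the domain these values are limits. The sets $A(b)$
and $A(b+ka)$ are constant on $(b_1,b_2)$. In the exponential model $D$ is
therefore affine in $e^b$ on this interval, and we solve for its zero directly.
\end{proof}

\section{Proof of Proposition~\ref{prop:sweep}}\label{app:sweep}

\begin{proof}
By Proposition~\ref{prop:window} and continuity, $Q$ has a global minimizer
$b^*\in[b_0,b_0+a)$. By Proposition~\ref{prop:index}, the pair $(L(b^*),b^*)$ is
optimal.

As $b$ grows, $\ell_i(b)$ drops by one at each of the points $\kappa_i-ja$,
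$0\le j<k$, and is otherwise constant. These points are at distance $a$ from
each other, and the first one after $b_0$ is $t_i$. So in the window position
$i$ can change only at $t_i$, and the sweep meets $L(b^*)$. At that step
Eq.~\ref{eq:profile} equals $\OPT$. Every other value that we compute is the
score of a feasible solution, so the algorithm returns an optimum.

Each $\ell_i(b_0)$ is obtained by clamping $(\kappa_i-b_0)/a$ to $[0,k]$ and
rounding up. Decreasing one level changes one term of $F$ and $M$, and at most
two terms of $d(L)$. So each of the at most $n$ steps takes constant time. We
record only the number of the best step, and replay the sweep up to it. The
tree, the index and the sorting take $\bigO(n\log n)$ time and $\bigO(n)$ space.
\end{proof}

\section{Proof of Proposition~\ref{prop:geolist}}\label{app:geolist}

\begin{proof}
Find $b_1<b_2$ as in Appendix~\ref{app:window}. If $b_2-b_1\le ka$, bisect the
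interval $\bigO(\log k)$ times, keeping a zero of $D$ inside it, until its
length is at most $a$. Then each $\ell_i(b)$ changes at most twice in
$(b_1,b_2+a]$.

Suppose instead that $b_2-b_1>ka$. Neither $\kappa_i$ nor $\kappa_i-ka$ lies in
$(b_1,b_2)$, and the two are only $ka$ apart. So each $i$ has $\kappa_i\le b_1$
or $\kappa_i-ka\ge b_2$, and $L(b)$ is constant on $[b_1,b_2)$. Again each
$\ell_i(b)$ changes at most twice in $(b_1,b_2+a]$.

In both cases $[b_1,b_2+a]$ contains a global minimizer of $Q$, by
Proposition~\ref{prop:window}. We obtain the list by starting from $L(b_1)$ and
applying the at most $2n$ changes in sorted order. Finally,
\begin{equation}\label{eq:geoderiv}
 \frac{\partial q}{\partial b}=W-\sum_{j=0}^k\frac{n_j}{e^{b+ja}-1}
\end{equation}
is strictly increasing in $b$ and vanishes at the optimum. This is the stated
equation for $\beta=e^{-b}$.
\end{proof}

\section{Proof of Proposition~\ref{prop:joint}}\label{app:joint}

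\begin{proof}
The tree does not depend on $a$. For each block $B$ we define a function
$\kappa_B$ and an interval $J_B$ such that $\kappa_i=\kappa_B(a)$ whenever
$i\in B$ and $a\in J_B$.

In the geometric model, $J_B$ is the set of $a$ for which $B$ is alive at $P/a$.
The function $\kappa_B$ is given by Eq.~\ref{eq:kgeo} with
$\tau_B=\exp((as(B)+c_BP)/|B|)$.

In the exponential model, let $w_B(a)=(a|B|-c_BP)/s(B)$. We take $J_B$ to be the
set of $a$ for which $w_B(a)>0$ and $B$ is alive at $P/w_B(a)$, and we put
$\kappa_B=\log(w_B/(e^a-1))$. The delays are positive, so $\psi_i$ increases
strictly from $P/n$ to $\infty$. Hence, for $a>P/n$, exactly one block $B\ni i$
has $a\in J_B$. For $a\le P/n$ we have $\kappa_i=-\infty$.

In the half-plane $a>0$, draw the $\bigO(nk)$ arcs $b=\kappa_B(a)-ja$, where
$a\in J_B$ and $0\le j<k$. Also draw the $\bigO(n)$ vertical lines through the
endpoints of the intervals $J_B$. By Proposition~\ref{prop:index}, the optimal
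sequence $L(b)$ is the same at all points $(a,b)$ of an open cell of this
arrangement.

Two arcs meet where $\kappa_B-\kappa_{B'}=(j-j')a$. In the two models this
equation reads
\[
 w_B=e^{(j-j')a}w_{B'}\qquad\text{and}\qquad
 (\tau_B-e^{-a})(\tau_{B'}-1)=e^{(j-j')a}(\tau_{B'}-e^{-a})(\tau_B-1).
\]
The first has the form $p_1(a)=p_2(a)e^{\lambda a}$ with $p_1,p_2$ linear, and
the second is a sum of at most eight exponentials. By repeated use of Rolle's
theorem, each either holds identically or has at most seven solutions. So there
are $\bigO(n^2k^2)$ crossings, which the routine finds. There are also
$\bigO(n^2k)$ intersections with the vertical lines, and thus $\bigO(n^2k^2)$
cells. A plane sweep produces a point in each cell in polynomial time. Let
$\mathcal L$ consist of the sequences $L(b)$ at these points.

Any feasible $(a,b)$ is a limit of points $(a',b')$ that lie in open cells. For
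any $L$, the listed sequence of the cell of $(a',b')$ has a score of at most
$q(L;a',b')$ at that point, and $q(L;a',b')\to q(L;a,b)$. So the infimum over
$\mathcal L$ is $\OPT$.
\end{proof}

\section{Proof of Proposition~\ref{prop:geoalpha}}\label{app:geoalpha}

We need two lemmas about the geometric model, in which $W\ge1$. The range in the
first lemma and part (i) of the second are from~\cite{tatti}. We will use that
$V$ is positive and that $V(\theta)\ge-\log\theta$.

\begin{lemma}\label{lem:georange}
Let $L$ use level $0$, and let $a\ge0$. Then the best $b$ lies in $[b_-,nb_-]$.
Moreover, $q(L;a,b)\ge\Lambda\ge1$ for every $b$.
\end{lemma}

\begin{proof}
The sum in Eq.~\ref{eq:geoderiv} lies between $1/(e^b-1)$ and $n/(e^b-1)$. So
the derivative vanishes at a point between $b_-$ and $\log(1+n/W)\le nb_-$.
Also, $q\ge Wb+V(b)\ge Wb-\log b\ge1+\log W$.
\end{proof}

\begin{lemma}\label{lem:geomove}
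Let $\theta_i=b+a\ell_i$ and $\theta'_i=b'+a'\ell_i$. Let $q$ and $q'$ be the
corresponding scores of $L$, and let $\eta\ge0$.
\begin{itemize}
\item[(i)] If $\theta_i\le\theta'_i\le(1+\eta)\theta_i$ for all $i$, then
 $q'\le(1+\eta)q$.
\item[(ii)] If $e^{-\eta}\theta_i\le\theta'_i\le\theta_i$ for all $i$, then
 $q'\le q+n\eta$.
\end{itemize}
\end{lemma}

\begin{proof}
All terms of the score are non-negative. In (i), the terms $s_i\theta_i$ grow by
a factor of at most $1+\eta$, and the other terms do not grow. In (ii), the
terms $s_i\theta_i$ do not grow. The function $1-e^{-\theta}$ is concave and
vanishes at $0$, so $1-e^{-\theta'_i}\ge e^{-\eta}(1-e^{-\theta_i})$. That is,
$V(\theta'_i)\le V(\theta_i)+\eta$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:geoalpha}]
Let $(L^*,b^*)$ be optimal, with $L^*$ in the list of
Proposition~\ref{prop:geolist}. Since $L^*$ uses level $0$,
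Lemma~\ref{lem:georange} shows that the first grid point $b'\ge b^*$ exists and
satisfies $b'\le(1+\eps)b^*$. By Lemma~\ref{lem:geomove}(i),
$q(L^*;a,b')\le(1+\eps)\OPT$.

\alg{GridGeo} evaluates $Q(b')\le q(L^*;a,b')$. It makes
$\bigO(\eps^{-1}\log n)$ evaluations, each in $\bigO(k\log n)$ time.

\alg{ListGeo} finds $b'$ when it processes $L^*$, because the derivative is
strictly increasing and vanishes at $b^*$. Along the list we maintain the counts
$n_j$, the sum $\sum_is_i\ell_i$ and $d(L)$, in constant time per step. From
these we get the score and its derivative in $\bigO(k)$ time. Each of the
$\bigO(n)$ binary searches has $\bigO(\log(\eps^{-1}\log n))$ steps.
\end{proof}

\section{Proof of Proposition~\ref{prop:geo}}\label{app:geo}

\begin{proof}
Take any solution $(L,a,b)$. Without increasing its score $q$, we may assume
that $L$ uses level $0$ and that $b$ is the best value for $L$ and $a$. Then
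Lemma~\ref{lem:georange} applies. We show that some tested $a'$ has
$q(L;a',b)\le(1+\delta)q$.

\emph{Case 1: $a\le nb_-$.} Let $a'$ be the first element of $G_1$ with
$a'\ge a$. Either $a'\le(1+\delta)a$, or $a'=\delta b_-/k$ and then
$a'\ell_i\le\delta b$. In both situations Lemma~\ref{lem:geomove}(i) applies
with $\eta=\delta$.

\emph{Case 2: $nb_-<a<1/(k+1)$.} Write $a=e^{-t}/(k+1)$, where $t>0$. Since
$b_-\ge1/(W+1)\ge1/(2W)$, we have $(k+1)a\ge1/W$, and so $t\le\Lambda$. Since
$b\le nb_-<a$, we have $b+a\ell_i\le(k+1)a$. So every term $V(b+a\ell_i)$ is at
least $t$, and therefore $q\ge\max(\Lambda,nt)$. Choose $m$ with
$t_m\le t<t_{m+1}$, and let $a'=e^{-t_{m+1}}/(k+1)\in G_2$. Then
Lemma~\ref{lem:geomove}(ii) applies with
\[
 \eta=t_{m+1}-t\le\delta\max(\Lambda/n,t)\le\delta q/n.
\]

\emph{Case 3: $a\ge1/(k+1)$.} If $a\le\max G_3$, round $a$ up to $G_3$ and use
Lemma~\ref{lem:geomove}(i). Otherwise let $a'=\max G_3$. The linear terms do not
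grow, and the terms on level $0$ do not change. Every other term $V$ is now at
most $V(\log(1+n/\delta))=\log(1+\delta/n)\le\delta/n$. So the score grows by at
most $\delta\le\delta q$.

For this $a'$, \alg{GridGeo} returns a score of at most
$(1+\delta)^2q\le(1+\eps)q$. Taking the infimum over solutions proves the
guarantee.

The sets $G_1$ and $G_3$ have $\bigO(\eps^{-1}\log(nk/\eps))$ elements. The
sequence $t_m$ reaches $\Lambda/n$ in $\lceil1/\delta\rceil$ steps and then
grows with ratio $1+\delta$, so $|G_2|=\bigO(\eps^{-1}\log n)$. Multiplying by
the running time of \alg{GridGeo} completes the proof.
\end{proof}

\section{Proof of Proposition~\ref{prop:step}}\label{app:step}

From now on we work in the exponential model. We use two properties of $\phi$:
\begin{equation}\label{eq:phi}
 \phi(x)\ge|x|,\qquad\phi(x-\eta)\le\phi(x)+\eta\quad\text{for }\eta\ge0.
\end{equation}
A constant level sequence is no better than the flat solution. For a
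non-constant $L$, the first property shows that $R(L;a,b)\to\infty$ as
$|a|+|b|\to\infty$. Hence $\Exp$ has an optimal solution.

Both of our algorithms try the flat solution, so in the proofs of the guarantees
we may assume that it is not optimal. Fix an optimal solution $(L^*,a^*,b^*)$.
Then $a^*>0$, the lowest level of $L^*$ is $0$, and its highest level $h$ is at
least $1$.

\begin{lemma}\label{lem:span}
We have $a^*\le\Delta$ and $ha^*\le3\Delta$.
\end{lemma}

\begin{proof}
Let $\xi_i=\exp(b^*+a^*\ell^*_i-y_i)$. Both partial derivatives of $R$ vanish,
so $\sum_i\xi_i=n$ and $\sum_i\ell^*_i\xi_i=\sum_i\ell^*_i$. It follows that
\[
 \sum_{i,j}(\ell^*_i-\ell^*_j)(\xi_i-\xi_j)=0.
\]
If $a^*>\Delta$, then $\ell^*_i>\ell^*_j$ implies $\xi_i>\xi_j$, and this sum is
positive. Hence $a^*\le\Delta$.

Next, $b^*+(h-1)a^*<y_{\max}$. Otherwise we could move all delays on level $h$
to level $h-1$. This improves the fit, because $\phi$ is strictly increasing on
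$[0,\infty)$. It deletes a layer, so it does not increase $d(L)$.

Similarly, $b^*+a^*>y_{\min}$. Otherwise we could move all delays on level $0$
to level $1$, and then replace $(L,b^*)$ by $(L-1,b^*+a^*)$. This improves the
fit, because $\phi$ is strictly decreasing on $(-\infty,0]$, and it again
deletes a layer.

Subtracting the two inequalities gives $(h-2)a^*<\Delta$, and so
$ha^*\le3\Delta$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:step}]
Let $Z(a)=\min_bq(L^*;a,b)$, which is given by Eq.~\ref{eq:profile}. We have
$Z(a^*)=\OPT$ and $Z'(a^*)=0$. The second derivative $Z''(a)$ is $n$ times the
variance of the levels $\ell^*_i$ under weights proportional to
$s_ie^{a\ell^*_i}$. The levels lie in $[0,h]$, so $Z''\le nh^2/4$. Hence
\[
 Z(a)\le\OPT+nh^2(a-a^*)^2/8.
\]
Let $a$ be the last tested value with $a\le a^*$. Since $a^*\le\Delta$, the next
value of the loop variable exceeds $a^*$. By Lemma~\ref{lem:span},
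\[
 h(a^*-a)\le\sqrt{8\eps}\,\max\bigl(h/k,\;ha/(3\Delta)\bigr)\le\sqrt{8\eps}.
\]
So the exact solution for this $a$ has a score of at most $Z(a)\le\OPT+\eps n$.

Let $N=3\Delta/\sqrt{8\eps}$. At most $1+N$ tested values are below $3\Delta/k$.
The others lie in $[3\Delta/k,\Delta]$ and grow with ratio $1+1/N$, so there are
at most $1+(1+N)\log k$ of them. Each test takes $\bigO(n\log n)$ time.
\end{proof}

\section{Proof of Proposition~\ref{prop:strong}}\label{app:strong}

We keep the notation of Appendix~\ref{app:step}. The first lemma locates the
optimum, and bounds the cost of missing $a^*$.

\begin{lemma}\label{lem:locate}
We have $|b^*-y_{\min}|\le E$ and $|ha^*-\Delta|\le2E$. Moreover, if $a\ge0$ and
$h|a-a^*|\le\eta$, then there is $b'$ with $|b'-b^*|\le\eta$ and
$R(L^*;a,b')\le E+n\eta$.
\end{lemma}

\begin{proof}
By Eq.~\ref{eq:phi}, $|b^*+a^*\ell^*_i-y_i|\le E$ for every $i$. Comparing the
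minima over $i$, and then the maxima, gives $|b^*-y_{\min}|\le E$ and
$|b^*+ha^*-y_{\max}|\le E$. This proves the first claim.

For the second, let $b'=b^*-h\max(a-a^*,0)$. For each $0\le\ell\le h$, the
number $b'+a\ell$ is smaller than $b^*+a^*\ell$ by an amount in $[0,\eta]$. Now
apply Eq.~\ref{eq:phi} to each delay.
\end{proof}

The second lemma justifies the zooming. Let $\|x\|$ be the distance from $x$ to
$a\mathbb Z$.

\begin{lemma}\label{lem:zoom}
Assume $\|b-b'\|\le\rho$, and let $\hat b=\alg{Best}(b,\rho,\tau)$. Then
\[
 f_a(\hat b)\le f_a(b')+n\tau\qquad\text{and}\qquad
 \|\hat b-b'\|\le2f_a(b')/n+\tau.
\]
\end{lemma}

\begin{proof}
The function $f_a$ has period $a$. By Eq.~\ref{eq:phi}, it satisfies
$f_a(x-\eta)\le f_a(x)+n\eta$ for $\eta\ge0$. Some $b''\in b'+a\mathbb Z$ lies
in $[b-\rho,b+\rho]$, and \alg{Best} tests a point in $(b''-\tau,b'']$. This
proves the first inequality.

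Eqs.~\ref{eq:shifted} and~\ref{eq:phi} also give $f_a(x)\ge\sum_i\|x-y_i\|$. By
the triangle inequality,
\[
 n\|\hat b-b'\|\le\sum_i\bigl(\|\hat b-y_i\|+\|b'-y_i\|\bigr)
 \le f_a(\hat b)+f_a(b')\le2f_a(b')+n\tau.\qedhere
\]
\end{proof}

\begin{lemma}\label{lem:refine}
If $T\ge E$ and $\delta\le1/20$, then $\alg{Refine}(T,\delta)$ returns a
solution with a shifted score of at most $E+5\delta T$.
\end{lemma}

\begin{proof}
Define $a$ so that $ha$ is the smallest element of $\Delta+\sigma\mathbb Z$ that
is at least $\max(ha^*,\sigma)$. Then $h|a-a^*|\le2\sigma\le T$. By
Lemma~\ref{lem:locate}, $|ha-\Delta|\le3T$, so $a\in G$. The same lemma gives a
point $b'$ with $|b'-y_{\min}|\le2T$ and $R(L^*;a,b')\le E+2\delta T$. Since
$P\le P'\le(1+\delta)P$, we have $R\le R'\le(1+\delta)R$. Hence
\[
 f_a(b')\le(1+\delta)(E+2\delta T)\le E+4\delta T\le2T.
\]
We claim that $\|b-b'\|\le\rho$ holds throughout the while-loop for this $a$. It
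holds initially. If it holds and $\rho\ge16T/n$, then Lemma~\ref{lem:zoom} shows
that the next point is within $4T/n+\rho/4\le\rho/2$ of $b'$ modulo $a$. This
proves the claim.

By Lemma~\ref{lem:zoom} again, the last call to \alg{Best} finds a value of at
most $f_a(b')+n\sigma\le E+5\delta T$. As $R\le R'$, the returned solution is at
least this good.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:strong}]
The bound $T$ is always the shifted score of a solution, so $T\ge E$. When
Step~2 ends, Lemma~\ref{lem:refine} gives $T/2<T'\le E+T/4$, that is, $T<4E$.
By the same lemma, Step~3 finds a shifted score of at most
$E+\eps T/4\le(1+\eps)E$. If $g\ge1$, then $E\le\OPT$, and so
$\SOL\le\OPT+\eps E\le(1+\eps)\OPT$.
\end{proof}

\section{Proof of Proposition~\ref{prop:strongtime}}\label{app:strongtime}

\begin{proof}
We first check that an index can be shared. Replace $(a_0,P)$ by $(a,P')$, where
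$P'=Pa/a_0$. The inequality $w\,x_i(P'/w)<a$ is equivalent to
$w'x_i(P/w')<a_0$, where $w'=wa_0/a$. So every $w_i$ in Eq.~\ref{eq:kexp} is
multiplied by $a/a_0$, and all $\kappa_i$ move by the same known constant. The
sorted order and the stored values $s(A)$, $|A|$ and $r(A)$ do not change.
Section~\ref{sec:layers} holds for any positive penalty. So we find $b_0$ in
$\bigO(\log^2n)$ time, and we evaluate $f_a(b)$ in $\bigO(k\log n)$ time by
moving $b$ into $[b_0,b_0+a)$ and computing $Q$.

This move rounds the number $(b-b_0)/a$, which we must show to be polynomially
bounded. The window contains an optimal $b$, which has the form $\log(n/F)$ with
$W\le F\le We^{ka}$. Since $y_{\min}\le\log(n/W)\le y_{\min}+\log n$, we get
$|b_0-y_{\min}|\le(k+1)a+\log n$. All tested points are within $\bigO(T)$ of
$y_{\min}$. As $T\ge n$ and $a\ge\delta T/(nk)$, the rounded number is
$\bigO(nk/\delta)$ in absolute value.

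Now consider one call to \alg{Refine}. We have $|G|=\bigO(nk/\delta)$. The
numerators $\Delta+m\sigma$ are at least $\sigma$ and lie in an interval of
length $6T$, so $\max G/\min G\le k(1+6n/\delta)$. Thus we build
$\bigO(\delta^{-1}\log(nk/\delta))$ indexes, each in $\bigO(n\log n)$ time. For
each $a$, the while-loop has $\bigO(\log n)$ rounds of nine evaluations, and the
last call to \alg{Best} makes $\bigO(1/\delta)$ evaluations. The level sequence
is constructed only once, at the end. In total, the call takes
\[
 \bigO\bigl(\delta^{-1}nk^2(\log n+\delta^{-1})\log n\bigr)
\]
time.

Step~1 of \alg{StrongExp} takes $\bigO(nk\log n)$ time. After it, $T\le(2n+1)E$.
This is clear if the flat solution is optimal. Otherwise it follows from
Lemma~\ref{lem:locate} with $a=\Delta/h$ and $\eta=2E$. Each repetition of
Step~2 halves $T$, and $T\ge E$, so there are $\bigO(\log n)$ repetitions.
Together they take $\bigO(nk^2\log^3n)$ time. Step~3 takes
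$\bigO(nk^2(\eps^{-1}\log n+\eps^{-2})\log n)$ time. Since
$\eps^{-1}\log n\le\eps^{-2}+\log^2n$, the bound follows.
\end{proof}

\end{document}
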